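# ORACLE COMPLEXITY OF MINIMIZING THE SAVAGE FUNCTION WITH FINITELY OR INFINITELY MANY STATES OF NATURE

Claude

*Autonomous unpublished manuscript*

Savage's regret function is minimized for losses that are convex and Lipschitz in an $n$-dimensional decision, and Lipschitz in a state of nature ranging over a totally bounded metric space. For $n\ge2$ and small $\varepsilon$, the number of subgradient oracle calls needed for accuracy $\varepsilon$ is bounded above and below by an integral of the packing numbers of the state space. Up to constants and a constant rescaling of $\varepsilon$, the two bounds differ by at most a factor $O(\ln n)$. In the same sense they match for $m$ unrelated states, for a cube of states, and for every fixed state space and dimension once $\varepsilon$ is small enough. Convex constraints are also treated.

**Keywords:** *uncertainty, Savage function, oracle complexity, packing numbers, cutting planes.*

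Savage's criterion [1] compares the loss of a decision with the best loss attainable in each state of nature, and these best losses are themselves unknown. For $m$ states, Godonoaga, Blanutsa and Chumakov [2] estimate them by $m$ internal subgradient processes and minimize the estimated regret by an external one. They prove convergence, without a rate. The same criterion appears in machine learning [3], where the closest quantitative result is the bound of $O(m\varepsilon^{-2}\ln m)$ samples of Zhang et al. [4]. Its near-optimality rests on a lower bound for noisy data. With exact data and known best losses, $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-8/3})$ calls suffice [5]. For a single state the complexity is known [6, 7], including the transition at $n\approx\varepsilon^{-2}$ [8], and that case is not claimed here.

This paper removes the finiteness assumption of [2] and replaces convergence by two-sided complexity bounds. It keeps the division into internal and external processes but changes the processes themselves. I know of no earlier matching bounds for the Savage problem with several states and an exact oracle.

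Let $U$ be a nonempty compact convex subset of the unit ball $B\subset E^n$. Let $(Q,d)$ be a nonempty totally bounded metric space, where $d=+\infty$ is allowed. The losses $r(\cdot,q)$ are convex on $U$ and satisfy
$$|r(u,q)-r(u,q')|\le d(q,q').\tag{1}$$
The sets $U,Q$ and the metric $d$ are known. A *call* at $(u,q)$ returns $r(u,q)$ and an arbitrary subgradient of norm at most 1. Put
$$r^*(q)=\min_{u\in U}r(u,q),\qquad R(u)=\sup_{q\in Q}\,[r(u,q)-r^*(q)],\qquad R^*=\min_{u\in U}R(u).$$

**Remark.** After scaling, the setting of [2] is that of $m$ *unrelated* states, with $d=+\infty$ between distinct states.

Let $\mathcal N(\delta)$ be the largest number of states with pairwise distances greater than $\delta$. Define
$$I(\varepsilon)=\int_\varepsilon^\infty \mathcal N(\delta)\min\{n,\delta^{-2}\}\frac{d\delta}{\delta},\qquad \kappa(\varepsilon)=1+\frac{\ln n}{\ln(2\mathcal N(\varepsilon))}.$$
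Let $T(\varepsilon)$ be the same integral with $\mathcal N\equiv1$:
$$T(\varepsilon)=\frac1{2\varepsilon^2}\ \text{ if } n\varepsilon^2\ge1,\qquad T(\varepsilon)=\frac n2\Big(1+\ln\frac1{n\varepsilon^2}\Big)\ \text{ otherwise}.$$
The letters $c,C$ denote positive absolute constants. Only calls are counted. In particular, centroids of known convex bodies are taken as available.

**Remark.** The method combines the centre-of-gravity method (see [6]), gap reduction from level methods [9], Clarkson's sampling of violated constraints [10], farthest-first ordering [11], and a treatment of projections related to [12]. Summation over scales is the idea of chaining. The lower bound starts from the nested cubes of [6] and the string guessing of [7]. The new elements are the volume accounting across states, the coarse-to-fine external process, and the embedding of a tree of hard problems in an arbitrary state space.

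**The net of states.** Fix $0<\varepsilon\le1$ and put $\alpha=\varepsilon/16$. Choose a set $S$ of $M=\mathcal N(\alpha)$ states with pairwise distances greater than $\alpha$. Every state is within $\alpha$ of $S$.

Order $S$ as $q_1,\dots,q_M$, always taking next a state farthest from those already chosen. Let $\rho_j$ be that distance, with $\rho_1=\infty$. The set $S_\delta=\{q_j:\rho_j>\delta\}$ is an initial segment of this order. It has at most $\mathcal N(\delta)$ elements, and every point of $S$ is within $\delta$ of it.

**Models.** A *model* of a convex function $f$ on $U$ is a triple $(\ell,D,\hat u)$. Here $\ell$ is a maximum of finitely many affine functions on $E^n$ with gradients of norm at most 3, $\hat u\in U$, and
$$\ell\le f\text{ on }U,\qquad f(\hat u)\le b(\ell)+D,\qquad\text{where } b(\ell)=\min_U\ell .$$
The number $D$ is the *gap*. Three operations produce models.

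*Start with $k$ iterations.* Put $u^1=\Pi_U(0)$ and $u^{i+1}=\Pi_U(u^i-g^i/\sqrt k)$, where $g^i$ is a subgradient of $f$ at $u^i$ of norm at most 1. Telescoping $\|u^i-v\|^2$ gives $\sum_{i\le k}(g^i,u^i-v)\le\sqrt k$ for all $v\in U$. Hence the mean of the $k$ linearizations and the mean of the $k$ points form a model with gap $k^{-1/2}$.

*Transfer by $\rho$.* If $|f-f'|\le\rho$ on $U$, then $(\ell-\rho,D+2\rho,\hat u)$ is a model of $f'$.

*Phase.* Freeze $b=b(\ell)$ and $\tau=b+D/2$, and repeat the following *step*. Take the set
$$P=\{x\in2B:\ell(x)\le\tau\}$$
and its centroid $\bar x$. Draw $x$ uniformly from $\bar x+(P-\bar x)/(4n)$, put $u=\Pi_U(x)$, and examine certain convex functions $h\le f$ at $u$. Call $h$ *violated* if $h(u)+\|x-u\|>\tau$.

A *cut* by a violated $h$, with subgradient $g$ at $u$, replaces $\ell$ by $\max\{\ell,a\}$, where
$$a(y)=h(u)+(g+2w,\,y-u),\qquad w=\frac{x-u}{\|x-u\|}\quad(w=0\text{ if }x=u).$$
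Then $a\le f$ on $U$ and $a(x)>\tau$. The phase ends as soon as $b(\ell)\ge b+D/4$, or a point $u'$ with $f(u')\le b+3D/4$ is found, which then replaces $\hat u$. In either case the result is a model with gap $3D/4$.

**The internal process.** Suppose first that $\alpha<n^{-1/2}$. Join each $q_j$, $j\ge2$, to a nearest predecessor, and visit the resulting tree in depth-first order.

At the first state, and at every state whose distance from the previously visited one is at least $n^{-1/2}$, make a start with $n$ iterations. At the other states, transfer the previous model by that distance. Then run phases until $D\le\alpha$. A step at state $q$ examines only $r(\cdot,q)$. It cuts if this function is violated, and otherwise ends the phase with $u'=u$.

The final value $b_q=b(\ell)$ lies in $[r^*(q)-\alpha,r^*(q)]$. Put
$$h_q=r(\cdot,q)-b_q,\qquad H=\max_{q\in S}h_q,\qquad H^*=\min_UH.$$
By (1), the regrets in states $q,q'$ differ by at most $2d(q,q')$. Therefore
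$$R-2\alpha\le H\le R+\alpha,\qquad H\le\max_{q\in S_\delta}h_q+3\delta\quad(\delta\ge\alpha).\tag{2}$$

**The external process.** Let $V=\lfloor\min\{n,M\}^{1/4}\rfloor$. Make a start for $H$ with $n$ iterations, and run phases while $D>12\alpha$. Each phase begins with an empty working set $W$ and no stored points. To examine a state $q$ means to examine $h_q$. A step has up to three parts, and a cut ends the step.

1. Examine the states of $S_\delta$, $\delta=\max\{D/12,V\alpha\}$, in the order $q_1,q_2,\dots$, and cut at the first violated one. If none is violated, then $H(u)\le\tau+3\delta$ by (2). In that case, if $D\ge12V\alpha$, end the phase with $u'=u$.
2. Examine $W$ and $\lceil\sqrt M\ln M\rceil$ states drawn independently and uniformly from $S$. Cut if one of them is violated.
3. Examine all of $S$. If more than $\sqrt M$ states are violated, cut. Otherwise add the violated states to $W$ and store $u$. When $V$ points have been stored, end the phase with their mean as $u'$.

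The last ending is legitimate. A state violated at a stored point enters $W$, so it is not violated at any later stored point. At the one exceptional point, $h_q\le\tau+3V\alpha$ by part 1. Hence $H(u')\le\tau+3\alpha\le b+3D/4$.

If $\alpha\ge n^{-1/2}$, both processes consist only of starts with $\lceil\alpha^{-2}\rceil$ iterations: one for each state of $S$, and then one for $H$. In both cases the output is $\hat u$ and $\hat R=b(\ell)$, taken from the last model of $H$.

**Theorem 1.** *Under the assumptions above, the method always returns $\hat u\in U$ and $\hat R$ with*
$$R(\hat u)\le R^*+\varepsilon,\qquad|\hat R-R^*|\le\varepsilon .$$
*The number of calls never exceeds $C\,\mathcal N(\varepsilon/16)\,T(\varepsilon)$, and its expectation is at most $C\,\kappa(\varepsilon)\,I(\varepsilon/32)$.*

**Demonstration.** Two classical facts are used.

- Grünbaum [13]: a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume.
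- Šidák [14]: for centred jointly Gaussian variables $\zeta_i$, one has $\Pr(|\zeta_i|\le c_i\ \forall i)\ge\prod_i\Pr(|\zeta_i|\le c_i)$.

In Lemmas 1–3 we assume $\alpha<n^{-1/2}$, and write $\beta=1+\ln(n^{-1/2}/\alpha)$ and $\gamma=\ln(4/3)$. Let $v_\ell(s)$ be the volume of $\{x\in2B:\ell(x)\le b(\ell)+s\}$. Contraction towards a minimizer of $\ell$ on $U$ gives
$$v_\ell(s')\le(s'/s)^n\,v_\ell(s)\qquad(s'\ge s>0).\tag{3}$$
The *potential* of a model is $\Phi=\ln v_\ell(D)$.

**Lemma 1.** *A cut multiplies $\operatorname{vol}P$ by at most $3/4$, and every phase is finite. If a step uses the set $P$, and $k$ cuts are made from this step to the end of the phase, then the resulting model satisfies*
$$\Phi\le\ln\operatorname{vol}P-\gamma k+n\ln8 .$$

**Proof of Lemma 1.** Write $x=(1-\theta)\bar x+\theta x'$ with $\theta=1/(4n)$ and $x'\in P$. The body $(1-\theta)P+\theta x'$ lies in $P$, has centroid $x$, and has volume at least $\frac34\operatorname{vol}P$. A cut removes the set $\{a\ge a(x)\}$. It therefore removes at least the fraction $3/(4e)>1/4$ of $P$.

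At every step $\tau-b(\ell)>D/4$, so $P$ contains a ball of radius $\min\{1,D/12\}$. At most $V$ steps of a phase make no cut. Hence the phase is finite.

Let $\ell',P'$ be the function and the set at the beginning of the last step. Then $\operatorname{vol}P'\le e^{-\gamma(k-1)}\operatorname{vol}P$. The new value of $b(\ell)$ is at most $\min f\le b+D$. So the set defining the new potential lies in $\{x\in 2B:\ell'(x)\le\tau+5D/4\}$. By (3), its volume is at most $6^n\operatorname{vol}P'$. Lemma 1 is proved.

**Lemma 2.** *Consider a start with $n$ iterations, followed by $p$ phases and by transfers by $\rho^{(1)},\rho^{(2)},\dots$, in any order. If all gaps are at least $\alpha/2$, then the number $J$ of cuts satisfies*
$$J\le Cn\Big(\beta+p+\sum_i\ln(1+\rho^{(i)}/\alpha)\Big).$$

**Proof of Lemma 2.** Initially $\Phi\le\ln\operatorname{vol}(2B)\le n\ln(C/\sqrt n)$. At the first step of a phase, $\operatorname{vol}P\le e^\Phi$. By Lemma 1, a phase with $k$ cuts therefore adds at most $n\ln8-\gamma k$ to $\Phi$. By (3), a transfer by $\rho$ adds at most $n\ln(1+4\rho/\alpha)\le4n\ln(1+\rho/\alpha)$.

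The final $\ell$ has at most $J+1$ affine pieces. Let $z$ minimize it on $U$. Let $Y$ consist of all $y$ with $|y_i|\le\alpha/2$ for every coordinate and $|(\nabla a,y)|\le\alpha/2$ for every piece $a$. Then $Y\subset B$, so $z+Y$ lies in the set defining $\Phi$.

Take a centred Gaussian vector with independent coordinates of standard deviation $\alpha/18$. By Chebyshev's inequality, it satisfies each inequality defining $Y$ with probability at least $8/9$. Its density is at most $(18/\alpha)^n$. Šidák's inequality gives
$$\Phi\ge n\ln(\alpha/18)-(n+J+1)\ln(9/8).$$
Since $\ln(9/8)<\gamma$, comparing the two estimates bounds $J$. Lemma 2 is proved.

Extend $H$ to the convex function $\hat H(x)=\min_{v\in U}[H(v)+\|x-v\|]$ on $E^n$. The *scale* of an external step is $\max\{D,\hat H(x)-H^*\}$. Let $Z(s)$ be the number of external steps of scale at most $s$.

**Lemma 3.** *The external process makes at most $Cn\beta$ steps. For $s\ge12\alpha$,*
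$$\mathbb E\,Z(s)\le Cn\ln(ns/\alpha).$$

**Proof of Lemma 3.** There are at most $C\beta$ phases, each with at most $V\le n$ steps that do not cut. Lemma 2 gives the first assertion.

Let $L_s=\{\hat H\le H^*+s\}$. A step of scale at most $s$ has $x\in L_s$ and belongs to a phase with $D\le s$. These are the last $p\le C\ln(s/\alpha)$ phases. Assume $p\ge1$, and consider only these phases. To each of their steps attach the number
$$\pi=(4n)^n\operatorname{vol}L_s/\operatorname{vol}P .$$

Given the past, the probability that $x\in L_s$ is at most $\pi$. Within a phase, every cut multiplies $\pi$ by at least $4/3$. The values $\pi\le1$ thus sum to at most $4+V$ per phase. The steps with $\pi\le1$ contribute at most $(4+V)p$ to $\mathbb EZ(s)$.

Now take the first step with $\pi>1$, if there is one. Let $P$ be its set, and let $k$ be the number of cuts from that step onward. By Lemma 1, the final model $(\ell,D,\hat u)$ has
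$$\Phi\le\ln\operatorname{vol}P-\gamma k+np\ln8 .$$
Its gap exceeds $9\alpha$. If $x\in L_\alpha$ and $v$ attains $\hat H(x)$, then $\|x-v\|\le\alpha$, so $x\in2B$. Moreover
$$\ell(x)\le H(v)+3\|x-v\|\le H^*+3\alpha\le b(\ell)+2D .$$
By (3), $\operatorname{vol}L_\alpha\le2^ne^\Phi$. Convexity gives $\operatorname{vol}L_s\le(s/\alpha)^n\operatorname{vol}L_\alpha$. Since $\pi>1$, it follows that $\operatorname{vol}P\le(8ns/\alpha)^ne^\Phi$.

Thus $\gamma k\le n\ln(8ns/\alpha)+np\ln8$. There are at most $k+Vp$ steps with $\pi>1$. Lemma 3 is proved.

**Proof of Theorem 1.** The final gap is at most $12\alpha$. By (2),
$$R(\hat u)\le H^*+14\alpha\le R^*+15\alpha,\qquad R^*-14\alpha\le\hat R\le R^*+\alpha .$$
It remains to count calls. Note that $T(\alpha)\le256\,T(\varepsilon)$.

If $\alpha\ge n^{-1/2}$, there are at most $4M\alpha^{-2}=8MT(\alpha)$ calls, and $I(\alpha/2)\ge M\alpha^{-2}\ln2$. Both bounds follow.

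Let $\alpha<n^{-1/2}$. Put
$$t_j=1+\ln\frac{\min\{\rho_j,n^{-1/2}\}}{\alpha},\qquad A=\sum_{j=1}^Mt_j=M+\int_\alpha^{n^{-1/2}}|S_\delta|\,\frac{d\delta}\delta .$$
Then
$$\max\{M,\beta\}\le A\le M\beta,\qquad nA\le2I(\alpha/2),\qquad n\beta\le2T(\alpha).\tag{4}$$

**Stage 1. The internal process.** The function $d'=\ln(1+\min\{d,n^{-1/2}\}/\alpha)$ is a metric. The tree on $S$ has $d'$-length at most $A$, so the depth-first order has $d'$-length at most $2A$.

Each start is followed by at most $C\beta$ phases at that state. Every start but the first follows a move of $d'$-length at least $\beta/3$. Each transfer by $\rho>\alpha$ is followed by at most $C\ln(1+\rho/\alpha)$ phases. All gaps exceed $3\alpha/4$, and every step either cuts or ends a phase. Applying Lemma 2 between consecutive starts bounds the number of calls by $CnA$.

**Stage 2. The external process.** Its start costs $nM$ calls, and each step costs at most $CM$. Lemma 3, Stage 1 and (4) give the first bound of the theorem.

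For the second bound, consider a step of scale $s$. We claim that part 1 examines only states of $S_{\max\{s/12,V\alpha\}}$, and that part 2 is reached only if $s\le12V\alpha$. For $s\le\max\{D,12V\alpha\}$ this holds by construction. Otherwise $s=\hat H(x)-H^*>D$, and (2) gives
$$\max_{q\in S_{s/12}}h_q(u)+\|x-u\|\ge\hat H(x)-\frac s4=H^*+\frac{3s}4>\tau .$$
So part 1 cuts within $S_{s/12}$, and the claim follows.

Consequently $q_j$ is examined in part 1 only if $\rho_j>V\alpha$, and then at most $Z(12\rho_j)$ times. If $\rho_j\ge n^{-1/2}$, this is at most $Cn\beta=Cnt_j$ times. If $V\alpha<\rho_j<n^{-1/2}$, then $t_j\ge1+\ln V\ge c\ln(2\min\{n,M\})$, and Lemma 3 gives
$$\mathbb EZ(12\rho_j)\le Cn(t_j+\ln n)\le C\kappa(\varepsilon)\,nt_j .$$
Part 1 therefore costs at most $C\kappa(\varepsilon)nA$ calls on average.

Part 2 is reached at most $\mathbb EZ(12V\alpha)\le Cn\ln(2n)$ times on average. Each visit costs at most $CM^{3/4}$ calls, because $|W|\le V\sqrt M$. If more than $\sqrt M$ states are violated, the sample misses all of them with probability at most $1/M$. Executions of part 3 that end in a cut thus add at most one expected call per visit. The total is at most
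$$Cn\ln(2n)\,M^{3/4}\le C\kappa(\varepsilon)\,nM .$$

Finally, points are stored only in the at most $C(1+\ln V)$ phases with $D<12V\alpha$. These executions of part 3 cost at most $CV(1+\ln V)M\le CnM$ calls. The second bound now follows from (4).

Theorem 1 is proved.

Next we show that the integral cannot be avoided. An *$\varepsilon$-solution* is a point $u\in U$ with $R(u)\le R^*+\varepsilon$. Let $\operatorname{Comp}(\varepsilon)$ be the infimum of all $N$ with the following property. For every $U$, some randomized method makes at most $N$ calls on average on every admissible oracle, and returns an $\varepsilon$-solution with probability at least $2/3$. The method is not required to estimate $R^*$ or any $r^*(q)$.

**Theorem 2.** *For every totally bounded $Q$, every $n\ge2$ and $0<\varepsilon\le2^{-8}$,*
$$\operatorname{Comp}(\varepsilon)\ge c\,I(2^{16}\varepsilon).$$

**Demonstration.** Take an integer $\nu\ge1$ and a finite rooted tree with all leaves at level $K\ge1$. Put
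$$w_k=\frac{8^{-k}}{4\sqrt\nu},\qquad a_k=2^{-k}w_k=16^{-k}a_0 .$$
Give each non-root node $v$ an independent uniform vector of signs $\xi_v\in\{\pm1\}^\nu$. Put $z_{\rm root}=0$. For a node $v$ of level $k\ge1$ with parent $v^-$, put $z_v=z_{v^-}+\frac12w_{k-1}\xi_v$. For $x\in E^\nu$, a node $v$ of level $k\ge0$ and a leaf $p$, define
$$e_v(x)=2^{-k}\big(\|x-z_v\|_\infty-w_k\big),\qquad E_p(x)=\max\{e_v(x):v\text{ on the path from the root to }p\}.$$

If $v'$ is a proper descendant of a node $v$ of level $k$, then $\|z_{v'}-z_v\|_\infty\le w_k$. Hence
$$e_v(z_{v'})\le0,\qquad e_{v'}\le\tfrac12e_v+a_k .\tag{5}$$
In particular $\|z_v\|\le1/4$ and $E_p(z_p)\le0$. Also, $\max\{E_p,2a_k\}$ depends on $p$ only through its ancestor of level $k$.

A *test* of $(x,p)$ goes down the path to $p$. At each non-root node $v$ it takes the coordinates in decreasing order of $|x_i-z_{v^-,i}|$. It guesses that $\xi_{v,i}$ is the sign of $x_i-z_{v^-,i}$, and inspects $\xi_{v,i}$. Ties are broken by a fixed rule. The test stops at the first wrong guess. If there is none, it *opens* $p$.

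**Lemma 4.** *The signs inspected by a test determine $E_p(x)$ and a subgradient of $E_p$ at $x$. If the test does not open $p$, then $E_p(x)\ge3a_K$. Suppose each call triggers at most one test and is answered from the inspected signs. Then a method making $N$ calls on average inspects at most $2N$ distinct signs on average.*

**Proof of Lemma 4.** If $p$ is opened, the whole function $E_p$ is known. Otherwise let the wrong guess occur at coordinate $i$ of a node $v$ of level $k$. Then
$$|x_i-z_{v,i}|=|x_i-z_{v^-,i}|+w_{k-1}/2\ge4w_k .$$
By the ordering, this is at least $|x_j-z_{v,j}|$ for every later coordinate $j$. So $e_v(x)\ge3a_k$, and $e_v(x)$ is attained by a known affine piece. By (5), descendants of $v$ give no larger value.

A sign inspected for the first time is guessed wrongly with conditional probability $1/2$. Each call contains at most one wrong guess, which gives the last assertion. Lemma 4 is proved.

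**Proof of Theorem 2.** Take $U=B$ and $\nu=\min\{n-1,\lfloor(256\varepsilon)^{-2}\rfloor\}$. The losses will depend only on $x\in E^\nu$ and one further coordinate $y$. Since $a_1\ge4\varepsilon$, there is a largest $K\ge1$ with $a_K>2\varepsilon$. Put $\Delta=2a_K>4\varepsilon$ and $\lambda_k=24a_{k-1}$.

**Stage 1. A tree of states.** Let $S$ now be a maximal set of states with pairwise distances at least $\lambda_K$. The root of the tree is $S$. For $1\le k\le K$, the nodes of level $k$ are the components of the graph on $S$ that joins states at distance less than $\lambda_k$. Parents are defined by inclusion, and the leaves are the points of $S$.

Let $m_k$ be the number of nodes of level $k$, and let $\Omega=m_1+\dots+m_K$. We show that
$$I(2^{16}\varepsilon)\le C\nu\Omega .\tag{6}$$

A minimum spanning tree of $S$ has exactly $m_k-1$ edges of length at least $\lambda_k$. Moving states to their nearest points of $S$ gives a set $Y\subset S$ of $\mathcal N(4\lambda_k)$ points with pairwise distances greater than $2\lambda_k$.

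If $|Y|\ge2$, each function $(\lambda_k-d(\cdot,p))_+$, $p\in Y$, has total variation at least $\lambda_k$ along the edges of the spanning tree. These functions have disjoint supports. An edge of length $l$ therefore contributes at most $2\min\{l,\lambda_k\}$ to the sum of their variations. Hence, also when $|Y|=1$,
$$\mathcal N(4\lambda_k)\le1+2m_k+2\sum_{j=k+1}^K16^{k+1-j}m_j .$$
Summation gives $\sum_{k=1}^K\mathcal N(4\lambda_k)\le6\Omega$.

We have $\varepsilon\le4\lambda_K\le2^{16}\varepsilon$, $4\lambda_1=24/\sqrt\nu$ and $\min\{n,\varepsilon^{-2}\}\le C\nu$. Splitting the integral $I(4\lambda_K)$ at the points $4\lambda_k$ proves (6). It remains to show that $N\ge c\nu\Omega$ calls are necessary.

Suppose first that $S=\{p\}$, so that $\Omega=K$. Give every state the loss $\max\{E_p,0\}$, and append one call at the output. By Lemma 4, an $\varepsilon$-solution opens $p$. Thus $2(N+1)\ge\frac23\nu K$. An output chosen without calls guesses the first sign with probability $1/2$, so also $N\ge1/6$. Hence $N\ge\nu\Omega/21$. From now on let $|S|\ge2$.

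**Stage 2. The losses.** Let $k_0<K$ be the last level with a single node $v_0$, and put $\eta=2a_{k_0}$. Assign each non-root node to one leaf in its subtree, and let $\omega_p$ be the number of nodes assigned to $p$.

Split the children of $v_0$ into two nonempty groups. Put $\chi_p=+1$ for the leaves under one group and $\chi_p=-1$ for the others. Name the groups so that $\sum_{\chi_p=1}\omega_p\ge\Omega/2$. Let $p(q)$ be a point of $S$ nearest to $q$. Problem $\mathcal P_0$ is defined by
$$G_p(u)=\max\{E_p(x),\ \eta(1+2\chi_py),\ \Delta\},\qquad r(u,q)=\max\{G_{p(q)}(u),\ d(q,S)/2\}.$$
For a leaf $p$ with $\chi_p=1$, problem $\mathcal P_p$ is obtained by replacing $\Delta$ by $0$ in the single function $G_p$.

All these losses are convex and 1-Lipschitz in $u$. To verify (1), note that $\max\{G_p,6a_k\}$ depends only on the level-$k$ ancestor of $p$. Indeed, for $k>k_0$ that ancestor determines $\chi_p$, while for $k\le k_0$ we have $\eta(1+2\chi_py)\le6a_k$.

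Let $s=d(q,S)\ge s'=d(q',S)$. If $p(q)=p(q')$, then (1) is immediate. Otherwise let their last common ancestor have level $k$. Then $24a_k\le d(p(q),p(q'))\le d(q,q')+2s$, and so
$$|r(u,q)-r(u,q')|\le(6a_k-s/2)_++\frac{s-s'}2\le\tfrac34\,d(q,q').$$

The minimum of $G_p$ is its constant term, $\Delta$ or $0$. It is attained at $x=z_p$, $y=-\chi_p/2$. Taking a maximum with a constant cannot increase regret, so $R=\max_{p\in S}(G_p-\min G_p)$. By (5), every $E_p(z_{v_0})$ is at most $\eta/2$. Also $\Delta\le\eta/16$.

In $\mathcal P_0$ we have $R\ge\eta-\Delta+2\eta|y|$, with equality at $(z_{v_0},0)$. Every $\varepsilon$-solution therefore has $2\eta y\ge-\varepsilon$.

In $\mathcal P_p$ we have $R\ge\eta+2\eta y$, and $R=\eta-\Delta/2$ at $(z_{v_0},-\Delta/(4\eta))$. Every $\varepsilon$-solution therefore has $2\eta y\le\varepsilon-\Delta/2<-\varepsilon$.

**Stage 3. Counting calls.** Answer a call at $(u,q)$ by testing $(x,p(q))$. If the leaf is not opened, then $E_{p(q)}(x)>\Delta$, and we give the same answer in all the problems. For the same signs and the same internal randomness, the runs on $\mathcal P_0$ and $\mathcal P_p$ thus coincide unless $p$ is opened.

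These two problems have no common $\varepsilon$-solution. In $\mathcal P_0$, each leaf with $\chi_p=1$ must therefore be opened with probability at least $1/3$. Opening $p$ inspects all $\nu\omega_p$ signs assigned to it. Lemma 4 gives $2N\ge\nu\Omega/6$.

Theorem 2 is proved.

**Corollary.** *Let $n\ge2$ and $0<\varepsilon\le2^{-8}$.*

1. *For $m$ unrelated states, $c\,mT(\varepsilon)\le\operatorname{Comp}(\varepsilon)\le C\,mT(\varepsilon)$.*
2. *The bounds $c\,I(2^{16}\varepsilon)\le\operatorname{Comp}(\varepsilon)\le C\,I(\varepsilon/32)$ hold whenever $n\varepsilon^2\ge1$ or $\mathcal N(\varepsilon)\ge\sqrt n$. For every fixed $Q$ and $n$, they hold for all sufficiently small $\varepsilon$.*
3. *For $Q=[0,1]^l$ with the maximum metric, $\operatorname{Comp}(\varepsilon)$ is of order $\varepsilon^{-l}\min\{n,\varepsilon^{-2}\}$, with constants depending only on $l$.*

**Demonstration.** In assertion 1, $I=mT$ and $T(2^{16}\varepsilon)\ge2^{-32}T(\varepsilon)$.

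For assertion 2, if $n\varepsilon^2\ge1$, the first bound of Theorem 1 is at most $CI(\varepsilon/32)$. If $\mathcal N(\varepsilon)\ge\sqrt n$, then $\kappa(\varepsilon)\le3$. For infinite $Q$ the latter condition eventually holds. For $Q$ with $m$ points, $I(\varepsilon)/(mT(\varepsilon))\to1$, and the first bound of Theorem 1 applies.

In assertion 3, $\mathcal N(\delta)=\lceil1/\delta\rceil^l$. One of the two conditions of assertion 2 always holds, and integration gives the stated order. The corollary is proved.

**Remark.** In fixed dimension, assertion 3 contains no factor $\ln(1/\varepsilon)$. Solving the internal problems of a net separately, as in [2], would incur this factor even with an optimal method for each of them.

We now add a constraint $F(u)\le0$. As in [2], $F$ may be the maximum of several constraints. It is convex on $U$, and each call also returns $F(u)$ and a subgradient of norm at most 1. Assume that $X=\{u\in U:F(u)\le0\}$ is nonempty. The minima defining $r^*(q)$ and $R^*$ are now taken over $X$, and $U^*$ is the set of minimizers of $R$ on $X$. An $\varepsilon$-solution must also satisfy $F(u)\le\varepsilon$.

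For $\Lambda>0$ put
$$\omega(\Lambda)=\max_{u\in U}\,[\operatorname{dist}(u,X)-\Lambda F_+(u)]\ge0 .$$
By compactness, $\omega(\Lambda)\to0$ as $\Lambda\to\infty$. Every 1-Lipschitz function $f$ satisfies
$$\min_Xf-\omega(\Lambda)\le\min_U(f+\Lambda F_+)\le\min_Xf .$$

The penalized losses $r+\Lambda F_+$ still satisfy (1). Applying the last inequality to each loss shows that their Savage function $R_\Lambda$ on $U$ lies between $R+\Lambda F_+$ and $R+\Lambda F_++\omega(\Lambda)$. Apply the inequality also to $R$. For every $\varepsilon$-minimizer $u$ of $R_\Lambda$ we obtain
$$|\min_UR_\Lambda-R^*|\le\omega(\Lambda),\qquad R(u)+\Lambda F_+(u)\le R^*+\omega(\Lambda)+\varepsilon .\tag{7}$$

**Case A.** A number $0<\sigma\le1/2$ is known such that $F(\bar u)\le-\sigma$ for some $\bar u\in U$. This covers a constraint relaxed by a tolerance $\bar\varepsilon$ as in [2]: use $F-\bar\varepsilon$ and $\sigma=\min\{\bar\varepsilon,1/2\}$.

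**Theorem 3.** *In Case A, for $0<\varepsilon\le1$, an $\varepsilon$-solution can be found with certainty in at most $C\mathcal N(\varepsilon/16)T(\sigma\varepsilon)$ calls, and on average in at most*
$$C\kappa(\varepsilon)\int_{\varepsilon/32}^\infty\mathcal N(\delta)\min\{n,(\sigma\delta)^{-2}\}\frac{d\delta}\delta$$
*calls. For $m\ge2$ unrelated states, $\varepsilon\le2^{-11}$ and $n\ge m+(\sigma\varepsilon)^{-2}$, the complexity is of exact order $m(\sigma\varepsilon)^{-2}$.*

**Demonstration.** If $F(u)>0$, then $(\sigma u+F(u)\bar u)/(\sigma+F(u))\in X$. Hence $\operatorname{dist}(u,X)\le2F_+(u)/\sigma$, and $R+2F_+/\sigma\ge R^*$ on $U$. Take $\Lambda=1+2/\sigma$, so that $\omega(\Lambda)=0$. By (7), an $\varepsilon$-minimizer of $R_\Lambda$ is an $\varepsilon$-solution. The penalized losses have subgradients of norm at most $3/\sigma$. Dividing the losses, the metric and the accuracy by $3/\sigma$ and applying Theorem 1 gives the upper bounds.

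For the lower bound, use the tree with $K=1$ whose leaves are the $m$ states, and take $\nu=\lfloor(1024\sigma\varepsilon)^{-2}\rfloor$. Then $256\sigma\varepsilon\le a_0\le\sigma/4$. Put
$$\Delta=a_0/8,\qquad G_0=\max\{e_{\rm root},0\},\qquad G_p=\max\{E_p,\Delta\}.$$
Choose signs $\chi_p$ that take both values, at least half of them being $+1$. As before, $\mathcal P_p$ differs from $\mathcal P_0$ by replacing $\Delta$ by $0$ in one function $G_p$ with $\chi_p=1$. By (5), $G_0\le G_p\le G_0+a_0$ in all these problems.

Write $u=(x,y,t,\mu)$ with $\mu\in E^m$, ignoring any further coordinates. Define
$$U=\Big\{u\in B:\ \mu\ge0,\ \sum_p\mu_p\le\tfrac14\Big\},\qquad r(u,p)=\tfrac12\max\{t+\tfrac14-\mu_p,\ \tfrac12+\chi_py\},$$
$$F(u)=\tfrac12\max\Big\{G_0(x),\ \max_p\,[G_p(x)-8a_0(\tfrac14-\mu_p)]\Big\}-\sigma t .$$
These functions are convex and 1-Lipschitz, and $F(0,0,1,0)=-\sigma$. The term with index $p$ can exceed $G_0$ only if $\mu_p>1/8$, which holds for at most one $p$. So each call can be answered with at most one test.

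Since $4a_0\le\sigma$, feasibility implies $t+\frac14-\mu_p\ge G_p(x)/(2\sigma)$. The point with $x=z_p$, $y=-\chi_p/2$, $\mu_p=1/4$ and $t=\min G_p/(2\sigma)$ is feasible. Hence $r^*(p)=\min G_p/(4\sigma)$. This value is $0$ for the modified leaf and $\Delta'=a_0/(32\sigma)\in[8\varepsilon,1/128]$ for all the others.

We have $r(u,p)\ge\frac14+\frac12\chi_py$ everywhere, with equality at the feasible points $(0,y,0,0)$, $|y|\le1/4$. In $\mathcal P_0$, comparison with $y=0$ shows that $\varepsilon$-solutions have $y/2\ge-\varepsilon$. In $\mathcal P_p$, comparison with $y=-\Delta'$ shows that they have $y/2\le\varepsilon-\Delta'/2<-\varepsilon$. Stage 3 of the proof of Theorem 2 now gives $N\ge\nu m/12$.

Theorem 3 is proved.

**Case B.** Only $X\ne\emptyset$ is assumed. For $k=1,2,\dots$, apply Theorem 1 to the losses $(r+kF_+)/(k+1)$ with accuracy $1/(k(k+1))$. Denote the resulting point by $u^k$, and put $R^k=(k+1)\hat R$.

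**Theorem 4.** *For every totally bounded $Q$ and every realization of the random choices,*
$$\lim_{k\to\infty}\ \min_{u^*\in U^*}\|u^k-u^*\|=0,\qquad\lim_{k\to\infty}R^k=R^* .$$

**Demonstration.** By (7),
$$|R^k-R^*|\le\omega(k)+1/k,\qquad R(u^k)+kF_+(u^k)\le R^*+\omega(k)+1/k .$$
Since $R$ is bounded on $U$, we get $F_+(u^k)\to0$. Every limit point of $u^k$ is therefore feasible and optimal, and $U$ is compact.

Theorem 4 is proved.

**Remark.** These are the limits established for finite $Q$ in Theorem 1 of [2] (take $F\equiv0$) and Theorem 3 of [2]. Letting $\sigma\to0$ in the lower bound of Theorem 3 above shows that, in Case B, no method has a complexity bound depending only on $\varepsilon$ and on the number $m\ge2$ of states.

**Conclusions.** For convex Lipschitz losses, the cost of Savage's criterion is governed by the packing numbers of the state space. With $m$ unrelated states it is of order $mT(\varepsilon)$ for $n\ge2$ and $\varepsilon\le2^{-8}$, so the factor $m$ introduced by the internal processes of [2] is unavoidable. With related states, a single internal process can carry its cuts from one state to the next.

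Two limitations remain. Outside the cases of the corollary, the upper bound carries the extra factor $\kappa(\varepsilon)=O(\ln n)$, and I do not know whether it is necessary. The results concern oracle calls only, and no bound on arithmetic work is claimed.

**References**

1. Savage L.J. The theory of statistical decision. *J. Amer. Statist. Assoc.* 1951. **46**. P. 55–67.
2. Godonoaga A.F., Blanutsa S.A., Chumakov B.M. Methods for minimizing the Savage function with various constraints. *Cybernetics and Computer Technologies.* 2024. No. 1. https://doi.org/10.34229/2707-451X.24.1.2
3. Agarwal A., Zhang T. Minimax regret optimization for robust machine learning under distribution shift. *Proc. COLT.* 2022. P. 2704–2729.
4. Zhang L., Bai H., Tu W.-W., Yang P., Hu Y. Efficient stochastic approximation of minimax excess risk optimization. arXiv:2306.00026.
5. Carmon Y., Jambulapati A., Jin Y., Sidford A. Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778.
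6. Nemirovsky A.S., Yudin D.B. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
7. Braun G., Guzmán C., Pokutta S. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. arXiv:1407.5144.
8. Optimal oracle complexity across all dimensions with quadratic work per iteration. Preprint, 2026. arXiv:2612.37288.
9. Lemaréchal C., Nemirovskii A., Nesterov Yu. New variants of bundle methods. *Math. Program.* 1995. **69**. P. 111–147.
10. Clarkson K.L. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM.* 1995. **42**. P. 488–499.
11. Gonzalez T.F. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 1985. **38**. P. 293–306.
12. Cutkosky A., Orabona F. Black-box reductions for parameter-free online learning in Banach spaces. *Proc. COLT.* 2018.
13. Grünbaum B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 1960. **10**. P. 1257–1261.
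14. Šidák Z. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 1967. **62**. P. 626–633.
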